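# How Much Can Blocking Slow Down the Gibbs Sampler for a Gaussian Target?

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Updating several co-ordinates jointly can make a deterministic scan Gibbs sampler converge more slowly. We determine how much more slowly, for Gaussian targets and for blocks of co-ordinates which are adjacent in the updating order. To each such blocking of $m$ co-ordinates, with at least two and fewer than $m$ blocks, we attach an explicit index $\phi$ depending only on the block sizes. Up to absolute constants, the largest factor by which the blocking can multiply the running time $1/(1-\rho)$, where $\rho$ is the rate of convergence, is $m\phi$. The largest factor by which it can multiply the $L^2$ relaxation time is $\phi$. For a single blocked pair these factors are of order $m^2$ and $m$, and they can occur when this pair is the only one with partial correlation near $\pm1$. For the worst blockings they are of order $m^3$ and $m^2$. In three dimensions the worst factor for the running time is exactly 2.

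*Keywords*: BLOCKING; GAUSS–SEIDEL METHOD; GAUSSIAN DISTRIBUTION; GIBBS SAMPLER; PARTIAL CORRELATION; RATES OF CONVERGENCE; RELAXATION TIME

## 1. INTRODUCTION

The usual remedy for a slow Gibbs sampler is to update strongly dependent co-ordinates together. Roberts and Sahu (1997) proved that, for a Gaussian target and a deterministic updating order, this cannot do harm if all partial correlations are non-negative. They also showed that it can do harm otherwise. In their seven-dimensional example, blocking two co-ordinates raises the rate of convergence from 0.4843 to 0.4928.

A loss of this size is of no practical concern, and one might suppose that it is never much larger. We therefore ask

(a) how large the loss can be for a given blocking,

(b) whether it affects only the asymptotic rate or also the time taken to forget the starting point, and

(c) whether it is avoided by blocking only the most strongly correlated co-ordinates.

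We answer (a) and (b) up to absolute constants for every blocking of adjacent co-ordinates, and we answer (c) in the negative. Targets are Gaussian throughout. Time is counted in sweeps, so the extra computation needed for a block update is ignored.

### 1.1. *Two Measures of Convergence*

Let $\rho$ be the $L^2$ rate of convergence of a sampler. As in Section 3.2 of Roberts and Sahu (1997), we take
$$T=1/(1-\rho)$$
as its *running time*. This governs the number of sweeps needed when very high accuracy is required.

A deterministic scan is not reversible, and its asymptotic rate may take a long time to appear. We therefore also use the *relaxation time* $\tau$. This is the least $t\geq 1$ such that, in the stationary chain, the correlation between $f(\boldsymbol\theta^{(0)})$ and $g(\boldsymbol\theta^{(t)})$ is at most $\frac12$ for all square integrable $f$ and $g$.

### 1.2. *Earlier Work on Blocking*

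Liu *et al.* (1994) compared operator norms for blocked and unblocked three-component samplers, and gave a trivariate normal example in which blocking worsens the rate. Roberts and Sahu (1997) characterized when this happens in three dimensions. Their positive result rests on the theory of regular splittings (Varga, 1962). Neither paper bounds the size of the loss.

For general targets, Mak and Hobert (2026) extended the solidarity principle of Chlebicka *et al.* (2025) to show that a blocked sampler has a spectral gap whenever the unblocked sampler has one. Their result for deterministic scans is qualitative.

A quantitative bound can be obtained by passing through the random scan sampler, using the comparisons of Gaitonde and Mossel (2024) and Kwon (2026). With $r$ blocks of size at most $k$, this shows that blocking divides one minus the norm of a single sweep by at most $4kr^2$. That bound concerns the norm, not the rate. Moreover, our index satisfies $\phi\leq k(r-1)$, so it is always smaller by a factor of at least $r$. We know of no earlier result giving the worst-case effect of blocking on $T$ or on $\tau$.

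Our examples use two familiar phenomena. The first is the slowness of a cyclic scan under negative exchangeable correlation, seen in Fig. 2(a) of Roberts and Sahu (1997) and analysed for co-ordinate descent by Lee and Wright (2019) and Sun and Ye (2021). The second is that a rank one perturbation of a skew operator can collapse its spectrum to a point, as for the Volterra operator (Gohberg and Krein, 1970). We show that blocking can turn the second situation into the first.

### 1.3. *Plan of the Paper*

Section 2 states the results. Section 3 introduces a family of targets described by polygons, and uses it to work out two examples. Section 4 discusses the scope of the results. The proofs are in Appendix A.

## 2. THE WORST-CASE COST OF BLOCKING

### 2.1. *The Two Samplers*

Let the target be a non-singular $m$-dimensional Gaussian distribution with inverse dispersion matrix $Q$. The unblocked sampler updates $\theta_1,\ldots,\theta_m$ in turn. A *blocking* is a partition of $\{1,\ldots,m\}$ into $r$ intervals, with $2\leq r\leq m-1$. The blocked sampler visits these intervals from left to right, drawing each from its joint conditional distribution. A tilde marks quantities belonging to the blocked sampler.

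Let $D$ be the diagonal of $Q$, and let $M$ be its lower triangle, including the diagonal. Let $\tilde D$ and $\tilde M$ be the block diagonal and the block lower triangle, including the diagonal blocks. By lemma 1 and theorem 1 of Roberts and Sahu (1997), the two samplers are Gaussian autoregressions with coefficient matrices
$$B=I-M^{-1}Q,\qquad \tilde B=I-\tilde M^{-1}Q,$$
and their rates $\rho$ and $\tilde\rho$ are the spectral radii of these matrices. These are the point and block Gauss–Seidel matrices of $Q$, so our results apply equally to those iterations.

We give $\mathbb C^m$ the inner product $\langle x,y\rangle=y^*Qx$ and write $\|\cdot\|$ for the associated vector and operator norms. The maximal correlation between two jointly Gaussian vectors is attained by linear functions (Kolmogorov and Rozanov, 1960). Hence
$$\tau=\min\{t\geq1:\|B^t\|\leq\tfrac12\},$$
and similarly for $\tilde\tau$.

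### 2.2. *Matching Upper and Lower Bounds*

Label the blocks by size, regardless of their position in the sweep, so that their sizes are $k_1\geq k_2\geq\ldots\geq k_r$. For integers $\ell\geq1$ define
$$m_\ell=\sum_{j=2}^r\min(k_j,\ell),\qquad\qquad \phi=\max_{\ell\geq1}\ \frac{m_\ell\,\min(k_1,m_\ell)}{\ell}.\tag{1}$$
Note that the largest block is omitted from the sum. We have $m_\ell/\ell\leq r-1$, and $m_\ell=m-k_1\geq k_2$ for $\ell\geq k_2$. Consequently
$$m-k_1\leq\phi\leq k_1(r-1).\tag{2}$$

*Theorem 1.* There is an absolute constant $C$ such that, for every blocking and every Gaussian target,
$$\tilde T\leq C\phi\sum_{j=1}^m\frac1{1-|\lambda_j|}\leq Cm\phi\,T\qquad\text{and}\qquad\tilde\tau\leq C\phi\,\tau,$$
where $\lambda_1,\ldots,\lambda_m$ are the eigenvalues of $B$.

*Theorem 2.* There is an absolute constant $c>0$ such that, for every blocking, there is a Gaussian target for which both
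$$\tilde T\geq c\,m\phi\,T\qquad\text{and}\qquad\tilde\tau\geq c\,\phi\,\tau.$$
The target can be chosen with $T$ arbitrarily large.

Thus the worst case is determined, up to constants, by the block sizes alone. Table 1 gives some special cases.

**TABLE 1.** *Worst-case factors, up to absolute constants*

| Blocking | $\phi$ | $\sup\tilde T/T$ | $\sup\tilde\tau/\tau$ |
|---|---|---|---|
| All co-ordinates but one in a block | $1$ | $m$ | $1$ |
| Two blocks, $k_1\geq k_2$ | $k_2$ | $mk_2$ | $k_2$ |
| $r$ blocks of equal size | $m-m/r$ | $m^2$ | $m$ |
| One pair, the rest single ($m\geq4$) | $2(m-2)$ | $m^2$ | $m$ |
| One block of size $k\leq m/2$, the rest single | $k(m-k)$ | $km^2$ | $km$ |

Blocking a single pair can therefore be as harmful as cutting the vector into two halves. The most harmful choice is one large block among many single co-ordinates. Indeed, inequality (2) gives $\phi\leq m^2/4$, and the last row of Table 1 attains this order.

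*Corollary 1.* Over all blockings and all Gaussian targets in dimension $m$, the supremum of $\tilde T/T$ is of order $m^3$ and that of $\tilde\tau/\tau$ is of order $m^2$.

### 2.3. *Three Dimensions*

Theorem 10 of Roberts and Sahu (1997) says when blocking slows down a trivariate sampler. In that setting the largest possible loss can be found exactly.

*Theorem 3.* For a three-dimensional Gaussian target and either blocking, $\tilde\rho^{\,2}\leq\rho$. Consequently $\tilde T\leq2T$. Neither the exponent nor the factor 2 can be reduced.

## 3. EXAMPLES

### 3.1. *Slowly Mixing Targets and Polygons*

Our examples are spread widely along a $d$-dimensional subspace. Let $Q_0$ be an $m\times m$ non-negative definite matrix, and let $V$ be an $m\times d$ matrix of rank $d$ with $Q_0V=0$. For $\epsilon>0$ put
$$Q_\epsilon=Q_0+\epsilon\{I-V(V'V)^{-1}V'\}+\epsilon^2V(V'V)^{-2}V'.\tag{3}$$
This matrix is positive definite. Let $M_0$ and $\tilde M_0$ be the lower and block lower triangles of $Q_0$, and define
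$$\Lambda=V'M_0V,\qquad\tilde\Lambda=V'\tilde M_0V.$$

*Lemma 1.* The non-zero eigenvalues of $\Lambda$ and $\tilde\Lambda$ have positive real parts. For the target with inverse dispersion matrix (3), as $\epsilon\to0$,
$$\epsilon^2T\to t(\Lambda),\qquad\epsilon^2\tilde T\to t(\tilde\Lambda).$$
Here $t(\Lambda)$ is the maximum of $|\nu|^2/\mathrm{Re}(\nu)$ over the non-zero eigenvalues $\nu$ of $\Lambda$, taken as 0 if there are none.

These matrices have a geometric description. Write $v_i'$ for the $i$th row of $V$, and suppose first that $Q_0=ww'$ for a vector $w$. The condition $Q_0V=0$ says that the vectors $p_i=w_iv_i$ sum to zero, so they are the edges of a closed polygon in $\mathbb R^d$. Then
$$\Lambda=\sum_{i\geq j}p_ip_j',\tag{4}$$
which we call the *form* of the polygon. Its symmetric part is $\frac12\sum p_ip_i'$. When $d=2$, the shoelace formula shows that its skew part is the signed area of the polygon multiplied by
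$$\Omega=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$
The matrix $\tilde\Lambda$ is the form of the coarser polygon obtained by adding together the edges in each block. In particular, a polygon lying entirely in one block has blocked form 0. If $Q_0$ is a sum of terms $ww'$, their forms add.

To *place* several polygons on disjoint sets of co-ordinates, we assign the edges of each polygon to its co-ordinates in increasing order. We let $v_i$ be the edge assigned to co-ordinate $i$, or 0 if there is none. The vector $w$ for each polygon is the indicator of its set of co-ordinates.

In what follows, $e_1,\ldots,e_d$ is the standard basis of $\mathbb R^d$, $\mathbf 1=\sum e_j$ and $J=\mathbf 1\mathbf 1'$. We write $L$ for the $d\times d$ matrix with 1s on and below the diagonal and 0s above it.

### 3.2. *One Large Block*

Take any blocking and let $d=k_1$. Place the edges $e_1,\ldots,e_d$ in the largest block and the closing edge $-\mathbf 1$ in another block. Whether the closing edge comes first or last, equation (4) gives $\Lambda=L$. The blocked polygon has just the two edges $\mathbf 1$ and $-\mathbf 1$, so $\tilde\Lambda=J$. By lemma 1,
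$$\tilde T/T\to k_1.\tag{5}$$

### 3.3. *One Pair*

Take any blocking with $r\geq3$ and let $1\leq d\leq(r-1)/2$. Place the polygon $(\mathbf 1,-\mathbf 1)$ on two co-ordinates of the largest block. Its form is $J$ and its blocked form is 0. Place the polygon
$$(e_1,\ldots,e_d,-e_1,\ldots,-e_d)\tag{6}$$
on $2d$ co-ordinates, each in a different one of the remaining blocks. Its form is $2L-J$, with or without blocking. Hence
$$\Lambda=2L,\qquad\tilde\Lambda=2L-J.$$
Let $S$ be the shift matrix, with $Se_j=e_{j+1}$ for $j<d$ and $Se_d=0$. Direct multiplication gives
$$L^{-1}=I-S,\qquad(L-\tfrac12J)^{-1}=I-(S-e_1e_d').\tag{7}$$
The matrix $S-e_1e_d'$ has eigenvalues $\exp\{(2j+1)\pi\mathrm i/d\}$, $0\leq j<d$. Since $|\nu|^2/\mathrm{Re}(\nu)=1/\mathrm{Re}(1/\nu)$, lemma 1 gives
$$\frac{\tilde T}{T}\to\frac1{1-\cos(\pi/d)}\geq\frac{2d^2}{\pi^2}.\tag{8}$$
For example, with $m=102$ and $d=50$, blocking one pair multiplies the running time by about 507 in the limit.

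Equation (7) suggests an informal explanation. The unblocked sampler carries the slow part of the error along a line of $d$ sites, and the pair absorbs it at the far end. Once the pair is blocked, the error is returned to the first site with its sign reversed. It then circulates, and decays only by diffusion.

A small change to the example answers question (c). Let $m=3d+2$, with co-ordinates $y_1,y_2,x_1,\ldots,x_d,z_1,\ldots,z_d,s_1,\ldots,s_d$ in that order, and block only $(y_1,y_2)$. Let $Q_0$ be the matrix of the quadratic form
$$(y_1-y_2)^2+\Big(\sum_jx_j-\sum_jz_j\Big)^2+\sum_j\{(x_j-z_j)^2+(z_j-s_j)^2+(s_j-x_j)^2\}.$$
Let $V$ send $\xi\in\mathbb R^d$ to the point with $x=z=s=\xi$ and $y_1=y_2=\mathbf 1'\xi$.

As $\epsilon\to0$, the partial correlation between $y_1$ and $y_2$ tends to 1. Every other partial correlation has a limit of modulus at most $\frac23$. The last sum adds $3I$ to both forms, so $\Lambda=2L+3I$ and $\tilde\Lambda=2L-J+3I$. The only eigenvalue of $\Lambda$ is 5, and by equation (7) the eigenvalues of $\tilde\Lambda$ are $4+\mathrm i\cot\{(2j+1)\pi/2d\}$. Therefore
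$$\frac{\tilde T}{T}\to\frac45+\frac1{20}\cot^2\Big(\frac\pi{2d}\Big).$$
This is of order $m^2$. By inequality (13) in Appendix A, $\tilde\tau/\tau$ is then at least of order $m$. Thus the worst possible orders for a pair are attained by blocking the one pair which the partial correlations single out.

## 4. DISCUSSION

The two worst-case factors differ by the dimension $m$. By theorem 1, this additional factor can arise only if the unblocked sampler has of the order of $m$ comparably slow modes. Theorems 1 and 2 together show that $\tau$ is of order $mT$ for the extremal targets, so the unblocked sampler reaches its asymptotic rate only after a long transient. The factor $\phi$ is not an asymptotic effect, since it is already present in the relaxation time.

The proof of theorem 1 is unchanged if the unblocked sampler has vector components, provided that $k_j$ counts components and $m$ is the total dimension. The proof does rely on the linear structure of the Gaussian sampler, and we claim nothing for other targets. Nor do we treat blocks of non-adjacent co-ordinates, since forming them also changes the updating order.

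Our extremal targets are nearly singular and specially constructed. They show what can be guaranteed without assumptions on the correlation structure, not what is typical. We have not tried to optimize the constants in theorems 1 and 2.

## APPENDIX A

We begin with an identity. Given $x$, let $u=x-Bx$, so that $Mu=Qx$. Since $M+M'=Q+D$,
$$u^*Mu=\langle x,u\rangle,\qquad\|x\|^2-\|Bx\|^2=2\,\mathrm{Re}(u^*Mu)-\|u\|^2=u^*Du.\tag{9}$$
The same holds with tildes. In particular $\|B\|<1$ and $\|\tilde B\|<1$. Also $(I-B)^{-1}=Q^{-1}M$ and $(I-\tilde B)^{-1}=Q^{-1}\tilde M$.

Define
$$R=\max_{|z|=1}\|(zI-B)^{-1}\|,$$
and define $\tilde R$ similarly. The next lemma collects facts which are essentially known, and we include short proofs. Bounds like (a) are due to Davies and Simon (2006). Part (b) is a discrete time version of an estimate of Wei (2021).

*Lemma 2.* For either sampler,

(a) $T\leq R\leq2\sum_j(1-|\lambda_j|)^{-1}\leq2mT$, where the $\lambda_j$ are the eigenvalues of its coefficient matrix, and

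(b) $R/2\leq\tau\leq5R$.

*Proof.* For the first inequality in (a), take $z$ nearest to an eigenvalue of maximum modulus. For the second, let
$$b(w)=\prod_j\frac{w-\lambda_j}{1-\bar\lambda_jw},$$
so that $b(B)=0$ by the Cayley–Hamilton theorem. On the closed unit disc, $|b'|\leq\sum_j(1+|\lambda_j|)/(1-|\lambda_j|)$. For $|z|=1$ the same bound therefore holds for $g(w)=\{b(z)-b(w)\}/(z-w)$. Von Neumann's inequality states that $\|g(B)\|\leq\max_{|w|\leq1}|g(w)|$ for a contraction $B$. Since $(zI-B)\,g(B)=b(z)I$ and $|b(z)|=1$, part (a) follows.

For (b), we have $R\leq\sum_{t\geq0}\|B^t\|\leq2\tau$. Conversely, fix $n\geq1$ and a unit vector $x$, and put $y_t=\min(t,n)B^tx$ for $t\geq0$. Then $y_0=0$, and $y_{t+1}-By_t$ equals $B^{t+1}x$ for $t<n$ and 0 otherwise. By Parseval's identity, $\sum_t\|y_t\|^2\leq nR^2$. The terms with $t\leq n$ sum to at least $n^3\|B^nx\|^2/3$. Hence $\|B^n\|\leq\sqrt3R/n$. As $R\geq1$, this gives $\tau\leq\lceil2\sqrt3R\rceil\leq5R$. $\square$

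The index $\phi$ enters through the following inequality, which is the main step in proving theorem 1.

*Lemma 3.* For $u\in\mathbb C^m$ write $A=u^*Mu$, $\tilde A=u^*\tilde Mu$ and $\tilde X=u^*\tilde Du$. Then
$$|\tilde A|\leq36\,\phi\,|A|\qquad\text{and}\qquad|\tilde A|^2\leq36^2\,\phi\,\tilde X\,|A|.$$

*Proof.* We may assume that $u\neq0$. Let $u_i$ be the vector which agrees with $u$ in co-ordinate $i$ and is 0 elsewhere. Let $b_j$ be the norm of the sum of the $u_i$ over the $j$th largest block. Put $X=u^*Du=\sum\|u_i\|^2$, and note that $\tilde X=\sum b_j^2>0$. Since $2\,\mathrm{Re}(A)=X+\|u\|^2$, both $X$ and $\|u\|^2$ are at most $2|A|$.

The difference $\tilde A-A$ is a sum of inner products, one for each unordered pair of distinct co-ordinates in the same block. Its modulus is therefore at most $(k_1-1)X/2$, and so
$$|\tilde A|\leq k_1|A|.\tag{10}$$
Expanding $\tilde A$ by blocks gives
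$$|\tilde A|\leq\Big(\sum_jb_j\Big)^2\leq r\tilde X.\tag{11}$$

Let $P=\sum_{j\geq2}b_j$. By the triangle inequality, $b_1\leq P+\|u\|$. Hence
$$|\tilde A|\leq(2P+\|u\|)^2\leq8P^2+4|A|.$$
Now choose $\ell=\lceil\tilde X/(2|A|)\rceil\geq1$. The Cauchy–Schwarz inequality gives $\sum b_j^2/k_j\leq X$, and then
$$P^2\leq m_\ell\sum_{j\geq2}\frac{b_j^2}{\min(k_j,\ell)}\leq m_\ell\Big(\frac{\tilde X}\ell+X\Big)\leq4m_\ell|A|.$$
Thus $|\tilde A|\leq36m_\ell|A|$. Together with inequality (10), this gives
$$|\tilde A|\leq36\min(k_1,m_\ell)\,|A|.\tag{12}$$
The first assertion follows, because $m_\ell\leq m-k_1\leq\phi$.

We next show that $|\tilde A|\leq36(m_\ell/\ell)\tilde X$. If $\ell=1$, this follows from inequality (11), since $r\leq2m_1$. If $\ell\geq2$, then $\tilde X/(2|A|)>\ell-1\geq\ell/2$. So $|A|\leq\tilde X/\ell$, and the bound follows from $|\tilde A|\leq36m_\ell|A|$. Multiplying this bound by inequality (12) proves the second assertion. $\square$

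*Proof of theorem 1.* Let $\alpha=\|Q^{-1}M\|=\|(I-B)^{-1}\|$. Then $\alpha\leq R$, and $|u^*Mu|\leq\alpha\|u\|^2$ for all $u$. By lemma 3, the numerical radius of $Q^{-1}\tilde M$ is at most $36\phi\alpha$. The norm is at most twice the numerical radius, so
$$\|(I-\tilde B)^{-1}\|\leq72\phi\alpha.$$

Take $|z|=1$ and $\|x\|=1$. Put $f=zx-\tilde Bx$, $\eta=\|f\|>0$ and $\delta=|1-z|$, and let
$$u=x-\tilde Bx=(1-z)x+f.$$
We bound $1/\eta$ in two cases.

If $\delta<2\eta$, then $\|u\|\leq3\eta$. Hence $1=\|(I-\tilde B)^{-1}u\|\leq216\phi\alpha\eta$.

If $\delta\geq2\eta$, then $u\neq0$. Since $\|\tilde Bx\|\geq1-\eta$, identity (9) gives $\tilde X\leq2\eta$. It also gives
$$|\tilde A|=|\langle x,u\rangle|\geq\delta-\eta\geq(\delta+\eta)/3\geq\|u\|/3.$$
By lemma 3,
$$\|u\|^2/9\leq36^2\phi\cdot2\eta\cdot\alpha\|u\|^2.$$

In both cases $1/\eta\leq18\cdot36^2\phi\alpha$. Therefore $\tilde R\leq18\cdot36^2\phi R$. Both assertions now follow from lemma 2. $\square$

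*Proof of lemma 1.* We treat the unblocked sampler; the blocked case is identical. Let $\lambda$ be an eigenvalue of $B$ with unit eigenvector $x$, and let $u=(1-\lambda)x$. As in inequality (11), $|u^*Mu|\leq m\,u^*Du$. Identity (9) then gives
$$|1-\lambda|\leq m(1-|\lambda|^2)\leq2m(1-|\lambda|).$$
This is the known fact that the spectrum of a product of projections lies in a Stolz region; see Badea and Seifert (2016).

The matrix $Q_\epsilon$ preserves the range of $V$ and its Euclidean orthogonal complement. Its inverse is $\epsilon^{-2}VV'$ on the first and $O(\epsilon^{-1})$ on the second. Hence $\epsilon^2Q_\epsilon^{-1}\to VV'$, and
$$\epsilon^2(I-B)^{-1}\to VV'M_0.$$
The limit has the same non-zero eigenvalues as $\Lambda$. We can therefore label the eigenvalues $\lambda$ of $B$ so that each $\epsilon^2/(1-\lambda)$ converges to an eigenvalue $\nu$ of $VV'M_0$.

If $\nu=0$, then $\epsilon^2/(1-|\lambda|)\leq2m\epsilon^2/|1-\lambda|\to0$. If $\nu\neq0$, then $\lambda=1-\epsilon^2/\nu+o(\epsilon^2)$, so
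$$(1-|\lambda|)/\epsilon^2\to\mathrm{Re}(1/\nu)\geq1/(2m|\nu|)>0.$$
Taking the maximum of $\epsilon^2/(1-|\lambda|)$ over the eigenvalues proves the lemma. $\square$

To prove theorem 2 we need a fact about regular polygons. For $n\geq3$ write $c_n=\cot(\pi/n)$, so that $n/6\leq c_n\leq n/\pi$. The *standard $n$-gon* is the regular $n$-gon in $\mathbb R^2$ with sides of length $2/\sqrt n$. Its area is $c_n$. Its form is $I+c_n\Omega$ when it is traversed anticlockwise and $I-c_n\Omega$ when it is traversed clockwise. For the rest of the proof of theorem 2, $\|\cdot\|_2$ denotes the Euclidean operator norm and $\rho(\cdot)$ the spectral radius.

*Lemma 4.* Merge consecutive edges of the anticlockwise standard $n$-gon into groups, each containing at most $\min(\ell,n/2)$ edges. The form $Y$ of the resulting polygon satisfies
$$\mathrm{tr}(Y)\leq2\ell,\qquad\rho(Y)\geq n/\pi^2,\qquad\|Y\|_2\leq3\rho(Y).$$

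*Proof.* If the groups have sizes $n_j$, then $\mathrm{tr}(Y)\leq\frac12\sum n_j^2(4/n)\leq2\ell$.

Let $\sigma\geq0$ be the area of the merged polygon. Then $Y=H+\sigma\Omega$ with $H$ non-negative definite, and $\det(Y)=\det(H)+\sigma^2$. Hence $\rho(Y)\geq\max\{\mathrm{tr}(Y)/2,\sigma\}$. It follows that $\|Y\|_2\leq\mathrm{tr}(Y)+\sigma\leq3\rho(Y)$.

The merged polygon is inscribed in a circle with squared radius $\gamma=1/\{n\sin^2(\pi/n)\}\geq n/\pi^2$. Its edges subtend angles $\omega_j\leq\pi$, which sum to $2\pi$. On $[0,\pi]$ we have $1-\cos\omega+\sin\omega\geq2\omega/\pi$. Therefore
$$\frac{\mathrm{tr}(Y)}2+\sigma=\frac\gamma2\sum_j(1-\cos\omega_j+\sin\omega_j)\geq2\gamma,$$
and so $\rho(Y)\geq\gamma$. $\square$

*Proof of theorem 2.* By lemma 2, every target satisfies
$$\frac{\tilde\tau}\tau\geq\frac{\tilde T}{20\,mT}.\tag{13}$$
By lemma 1, it therefore suffices to find $Q_0$ and $V$ with $t(\Lambda)>0$ and with $t(\tilde\Lambda)/t(\Lambda)$ at least an absolute constant times $m\phi$. We then take $\epsilon$ small, which also makes $T$ as large as we please.

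Let $\ell$ attain the maximum in definition (1). Put $\kappa=\min(k_1,m_\ell)$, so that $\phi=\kappa m_\ell/\ell\leq\kappa r$. Let $\kappa_0=10^5$.

*Case 1: $\kappa<\kappa_0$.* If $r\leq\kappa_0$, then $\phi\leq\kappa_0^2$ and $k_1\geq m/\kappa_0$, so the limit (5) suffices.

If $r>\kappa_0$, then $m_\ell\geq r-1\geq\kappa_0$, and hence $k_1<\kappa_0$. Thus $r\geq m/\kappa_0$ and $r\geq\phi/\kappa_0$. The limit (8), with $d=\lfloor(r-1)/2\rfloor$, is of order $r^2$ and again suffices.

*Case 2: $\kappa\geq\kappa_0$.* The idea is to spread one regular polygon over many blocks, and to cancel its area with a second polygon hidden inside the largest block. Blocking destroys the cancellation.

*Allocation of co-ordinates.* Let $k=\lfloor k_1/4\rfloor$ and $d=\lfloor m/8\rfloor$. For $j\geq2$ choose integers $n_j$ with
$$0\leq n_j\leq\lceil\min(k_j,\ell)/4\rceil,\qquad\sum_{j\geq2}n_j=\lfloor m_\ell/4\rfloor.$$
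Put $n_1=\max_{j\geq2}n_j$ and $n=\sum_{j\geq1}n_j$. Then every $n_j$ is at most $\min(\ell,n/2)$, and $m_\ell/8\leq n\leq m_\ell/2$. Also $k\geq k_1/8$, $d\geq m/16$ and $k+n_1\leq k_1$.

We reserve $n_j$ co-ordinates in the $j$th largest block for an $n$-gon, and $k$ further co-ordinates in the largest block for a $k$-gon. Since $k_1+m_\ell\leq m$, we have $k+n\leq m/2$. At least $4d$ co-ordinates therefore remain.

*The polygons.* We work in $\mathbb R^d\otimes\mathbb R^2$, and write $f_1,f_2$ for the standard basis of $\mathbb R^2$. Let
$$a=\frac{c_k}{c_k+c_n},$$
so that $ac_n=(1-a)c_k$. The bounds on $c_k$ and $c_n$ give
$$a\geq\frac k{2(k+n)}\geq\frac14\min\Big(1,\frac kn\Big),\qquad an\geq\frac{\min(k,n)}4\geq\frac\kappa{32}.\tag{14}$$
We place four polygons:

(i) the anticlockwise standard $n$-gon, with each edge $p$ replaced by $\sqrt{a/2}\;\mathbf 1\otimes p$, on its reserved co-ordinates;

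(ii) the clockwise standard $k$-gon, with each edge $p$ replaced by $\sqrt{(1-a)/2}\;\mathbf 1\otimes p$, on its reserved co-ordinates;

(iii) for each $i=1,2$, polygon (6) with each edge $p$ replaced by $p\otimes f_i/\sqrt2$, on $2d$ of the remaining co-ordinates.

The edges in (iii) span the space, so $V$ has full column rank. Adding the forms gives
$$\Lambda=\frac a2J\otimes(I+c_n\Omega)+\frac{1-a}2J\otimes(I-c_k\Omega)+\Big(L-\frac12J\Big)\otimes I=L\otimes I.$$
Hence $t(\Lambda)=1$.

*The blocked form.* Polygon (ii) has blocked form 0. Therefore
$$\tilde\Lambda=G+E,\qquad G=\frac a2J\otimes Y,$$
where $Y$ is as in lemma 4 and $E$ is the direct sum of the blocked forms of the two polygons in (iii).

The edges $p$ of either of those polygons satisfy $\sum_p|p'\xi|\leq\sqrt{2d}\,\|\xi\|_2$ for every $\xi$. Hence $\|E\|_2\leq2d$. The edges of the two polygons together satisfy $\sum_ppp'=I$. By the Cauchy–Schwarz inequality within blocks, the symmetric part of $E$ is then at most $(k_1/2)I$.

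*An eigenvalue of large modulus.* The matrix $G$ is orthogonally similar to $Z\oplus0$, where $Z=(ad/2)Y$. Write $\rho_0=\rho(Z)$. By lemma 4 and inequality (14),
$$\rho_0\geq\frac{adn}{2\pi^2}\geq\frac{\kappa_0d}{64\pi^2}>120\,d.$$
One of the circles $|w|=\rho_0/4$ and $|w|=3\rho_0/4$ lies at distance at least $\rho_0/4$ from 0 and from both eigenvalues of $Z$. Since $Z$ is $2\times2$, on that circle
$$\|(wI-Z)^{-1}\|_2=\frac{\|wI-Z\|_2}{|\det(wI-Z)|}\leq\frac{(3/4+3)\rho_0}{\rho_0^2/16}=\frac{60}{\rho_0}.$$
The same bound holds for $(wI-G)^{-1}$. As $\|E\|_2<\rho_0/60$, no matrix $G+hE$ with $0\leq h\leq1$ has an eigenvalue on the circle. The matrix $G$ has an eigenvalue outside the circle, so by continuity $\tilde\Lambda$ has one too. Call it $\nu$; then $|\nu|\geq\rho_0/4$.

*Its real part.* We bound $\mathrm{Re}(\nu)$ by the norm of the symmetric part of $\tilde\Lambda$. Lemma 4 and the bounds on $E$ give
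$$\mathrm{Re}(\nu)\leq ad\ell+\min(k_1,2d).$$
Since $n\leq m/2\leq8d$, inequality (14) gives $ad\geq\frac14\min(d,k_1/64)$. Hence $\min(k_1,2d)\leq256\,ad$, and $\mathrm{Re}(\nu)\leq257\,ad\ell$.

Combining these bounds, with $c'$ and $c''$ absolute positive constants,
$$t(\tilde\Lambda)\geq\frac{|\nu|^2}{\mathrm{Re}(\nu)}\geq c'\,d\,(an)\,\frac n\ell\geq c''\,m\,\kappa\,\frac{m_\ell}\ell=c''m\phi.\qquad\square$$

*Proof of theorem 3.* A cyclic shift of the updating order does not change either rate, so we may suppose that co-ordinates 1 and 2 are blocked. We may also suppose that $Q$ has unit diagonal. Write
$$q=|q_{12}|,\qquad p=q^2,\qquad s=q_{13}^2+q_{23}^2,\qquad g=q_{12}q_{13}q_{23},\qquad y=\tilde\rho.$$
By Section 2.4 of Roberts and Sahu (1997), $y=(s-2g)/(1-p)$, and $\rho$ is the largest modulus of a root of
$$F(\lambda)=\lambda^2-(p+s-g)\lambda+g=(\lambda-p)(\lambda-y)+(g-py)(1-\lambda).$$

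We may assume that $y>0$. Since $F(1)>0$, there is a root in $[y^2,1)$ if $F(y^2)\leq0$, and then we are done. Suppose therefore that $F(y^2)>0$, which is equivalent to
$$g-py>\frac{y(y^2-p)}{1+y}.\tag{15}$$
We have $2g\leq qs=q\{y(1-p)+2g\}$. This rearranges to $g\leq qy(1+q)/2$, and so $g-py\leq qy(1-q)/2$. With inequality (15), it follows that
$$\tfrac12q(1+y)+\tfrac12q^2(1-y)>y^2.$$
The left-hand side is increasing in $q$ and is at most $y^2$ when $q=y^2$. Hence $p>y^4$. Using inequality (15) again,
$$g>\frac{py^2+y^3}{1+y}>y^3(1-y+y^2)\geq y^4.$$
The product of the roots of $F$ is $g$, so $\rho\geq\sqrt g>y^2$.

Thus $\tilde\rho^{\,2}\leq\rho$ in all cases, and $\tilde T=(1+\tilde\rho)/(1-\tilde\rho^{\,2})\leq2T$. Finally, the example of Section 3.2 with $k_1=2$ has $\rho\to1$ and $\tilde T/T\to2$. Hence also $\log\rho/\log\tilde\rho\to2$, and both bounds are sharp. $\square$
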